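\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cPb}{c_{\overline{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Proof of the Mean-Square Error Bound for Gaussian Filtering of Chirp Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the mean-square error bound of Zhao, S\"{a}rkk\"{a}, Sj\"{o}lund, and Sch\"{o}n for estimating the instantaneous frequency of a chirp with a Gaussian filter. The proof follows one scalar, the energy of the predicted chirp, and consists of three estimates. It needs no lemma on the full state and no separate treatment of signal and noise. It also avoids three gaps in the original argument, and gives the stated inequality for every noise variance. An example shows that the one constant left unspecified in the original statement must in general grow with that variance, as our choice of it does.
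\end{abstract}

\begin{IEEEkeywords}
chirp signal, instantaneous frequency, Gaussian filter, mean-square error, energy estimate
\end{IEEEkeywords}

\section{Introduction}
Tracking the frequency of a noisy oscillation is a basic problem in non-linear filtering. The measurements in this paper are
\begin{equation}
	Y_k = \sin\biggl(2\pi\int_0^{t_k} f(s)\,\mathrm{d}s\biggr) + \xi_k,
	\label{equ:data}
\end{equation}
where $f>0$ is a deterministic \emph{instantaneous frequency (IF)}, and the noises $\xi_k\sim\mathrm{N}(0,\Xi)$ are independent with $\Xi>0$. Zhao, S\"{a}rkk\"{a}, Sj\"{o}lund, and Sch\"{o}n~\cite{Zhao2023} estimate $f$ with a Gaussian filter whose model is a damped oscillator with a Gaussian process controlling its frequency. Their main theorem~\cite[Theorem~5]{Zhao2023} bounds the mean squared error when this filter is run on~\eqref{equ:data}.

Our aim is a simpler proof of that theorem. The measurement update reads only the two oscillator coordinates of the mean, and on these coordinates the dynamics are a damped rotation. It is therefore enough to follow the energy of the oscillator, whatever the rest of the state does.

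\subsection{Contributions}
\begin{itemize}
	\item We prove the bound of~\cite[Theorem~5]{Zhao2023} under its original assumptions (Theorem~\ref{thm:error}). The proof uses no auxiliary lemma, and all it needs from the measurements is their independence and $\E[Y_k^2]\leq 1+\Xi$.
	\item We specify the constant $c_K$ in the bound. In~\cite{Zhao2023} it is some bound on the squared norm of the update matrix, determined by the other constants. We give such a value for every $\Xi$, and show that every bound on that squared norm works when $\Xi\leq1$.
	\item Separately from the proof, we show that $c_K$ cannot be chosen so freely when $\Xi$ is large, and we examine the strength of the covariance assumption.
\end{itemize}

\subsection{Related work}
The closest work is the original proof, which is the only earlier one that we know of. It begins with a moment lemma for the full state. It then estimates separately a prediction residual, a residual between the true and predicted chirps, and a noise residual. The second of these is controlled through a recursion for the full predicted mean. From that proof we keep the bound on the Kalman gain and the plan of driving an error recursion by a moment recursion, which the form of the statement reflects. The saving is that the lemma disappears and one inequality replaces the estimates of the last two residuals.

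The steps that we remove are also those in which the original proof has gaps. First, \cite[Lemma~4]{Zhao2023} treats the whole transition map as norm non-increasing. In the notation of Section~\ref{sec:model}, this requires $\|\e^{\Delta_kM}\|\leq1$, which is not among the hypotheses. Second, the estimate of the noise residual omits a factor $\Xi$. Third, the estimate of the chirp residual omits the cross term of a square.

La Scala, Bitmead, and James~\cite{Scala1995} give error bounds for extended Kalman frequency trackers, and Karvonen \emph{et al.}~\cite{Karvonen2020} give mean-square bounds for a broad class of Gaussian filters. Following the energy of only a part of the state is an idea found in Tong, Majda, and Kelly~\cite{Tong2016}, who bound the observable energy of ensemble Kalman filters. Our energy also includes the unobserved oscillator coordinate, since the rotation mixes it with the observed one. We use no result from these papers.

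\subsection{Outline of the paper}
Section~\ref{sec:model} recalls the model and the filter. Section~\ref{sec:bound} states the theorem and contains its entire proof. Section~\ref{sec:scope} examines the scope of the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Filtering the chirp signal and its instantaneous frequency}
\label{sec:model}
We work with the discretised model analysed in~\cite{Zhao2023}. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The index $k$ runs over the $T$ steps of the filter, where $T$ may be infinite. We put $\Delta_k\coloneqq t_k-t_{k-1}\geq0$ and $f_k\coloneqq f(t_k)$.

\subsection{State-space model}
A state $u=(x,v)$ has a \emph{chirp part} $x\in\R^2$ and a frequency part $v\in\R^{d_v}$. The row $H$ picks out the second coordinate of $x$, and $H_Vu=\overline{H}_Vv$ is a coordinate of $v$. The modelled IF is $g(H_Vu)$, where $g\colon\R\to\R_{>0}$ is a measurable bijection. With $R(\phi)$ the planar rotation by $\phi$, the transition mean and covariance are
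\begin{equation*}
	\begin{split}
		\Phi_k(u) &= \bigl(\e^{-\lambda\Delta_k}R\bigl(2\pi\Delta_k\,g(H_Vu)\bigr)\,x,\ \e^{\Delta_kM}v\bigr),\\
		\Omega_k &= \mathrm{blkdiag}\bigl(\Sigma(\Delta_k)\,I_2,\ \Lambda(\Delta_k)\bigr).
	\end{split}
\end{equation*}
Here $\lambda\geq0$ is the damping, $M$ is any $d_v\times d_v$ matrix, $\Sigma(\Delta_k)\geq0$ is a scalar, and $\Lambda(\Delta_k)$ is positive semi-definite. We set $c_\Sigma\coloneqq\inf_j\Sigma(\Delta_j)$.

\subsection{Gaussian filter}
\begin{algorithm}[Filter of {\cite[Algorithm~1]{Zhao2023}}]
	Start from a deterministic mean $m_0$ and covariance $P_0$. At step $k$, let $m_k^-$ and $C_k$ be the mean and covariance of $\Phi_k(u)$ under $u\sim\mathrm{N}(m_{k-1},P_{k-1})$, and compute
	\begin{equation*}
		\begin{split}
			P_k^- &= C_k+\Omega_k, \qquad S_k = HP_k^-H^\trans+\Xi,\\
			K_k &= P_k^-H^\trans/S_k,\\
			m_k &= m_k^-+K_k\,(Y_k-Hm_k^-),\\
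			P_k &= P_k^--K_kS_kK_k^\trans.
		\end{split}
	\end{equation*}
\end{algorithm}

Apart from $m_k$, every quantity computed at step $k$ is a function of $Y_1,\ldots,Y_{k-1}$, and so is independent of $Y_k$.

\section{Error analysis}
As in~\cite{Zhao2023}, the error is measured before the bijection $g$ is applied:
\begin{equation*}
	e_k\coloneqq\E\bigl[|g^{-1}(f_k)-H_Vm_k|^2\bigr].
\end{equation*}

\subsection{Mean-square upper bound}
\label{sec:bound}
The hypotheses are Assumptions~2 and~3 of~\cite{Zhao2023}. The first limits how much a prediction can increase the error, and the second bounds the covariances of the filter.

\begin{assumption}
	\label{assump:prior}
	For some function $z\geq0$ and constant $c\geq0$, the inequality
	\begin{equation*}
		\begin{split}
			&|g^{-1}(f_k)-\overline{H}_V\e^{\Delta_kM}v|^2\\
			&\qquad\leq z(\Delta_k)\,|g^{-1}(f_{k-1})-\overline{H}_Vv|^2+c
		\end{split}
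	\end{equation*}
	holds for all $k\geq1$ and $v\in\R^{d_v}$.
\end{assumption}

\begin{assumption}
	\label{assump:cov}
	Almost surely, $\tr P_k\leq c_P$ and $\|P_k^-\|^2\leq\cPb$ for all $k\geq1$, where $c_P$ and $\cPb$ are constants.
\end{assumption}

We take $\cPb>0$, since otherwise the gains vanish and the theorem is immediate from Assumption~\ref{assump:prior}. As $S_k\geq c_\Sigma+\Xi$, we have
\begin{equation*}
	\|K_k\|^2\leq\kappa\coloneqq\frac{\cPb}{(c_\Sigma+\Xi)^2}.
\end{equation*}
In~\cite{Zhao2023}, $c_K$ is an unspecified bound on $\|I-K_kH\|^2$ determined by $\cPb$, $c_\Sigma$, and $\Xi$. We can use
\begin{equation*}
	c_K=\max\biggl\{(1+\sqrt{\kappa})^2,\ \frac{\Xi-1}{2\sqrt{\cPb}}\biggr\},
\end{equation*}
or any other constant such that, almost surely for all $k$,
\begin{equation}
	\|I-K_kH\|^2\leq c_K,\qquad \Xi\leq1+2c_K\sqrt{\cPb}.
	\label{equ:cK}
\end{equation}
The second condition is automatic when $\Xi\leq1$. The first implies $c_K\geq1$, because $I-K_kH$ fixes the kernel of $H$.

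\begin{theorem}
	\label{thm:error}
	Let Assumptions~\ref{assump:prior} and~\ref{assump:cov} hold, and let $c_K$ be as above. Then, for all $k\geq1$,
	\begin{equation}
		\begin{split}
			e_k &\leq e_0\prod_{j=1}^k3z(\Delta_j)\\
			&\quad+\sum_{j=1}^k(\gamma+\zeta_{k-j+1})\prod_{i=1}^{j-1}3z(\Delta_{k-i+1}),
		\end{split}
		\label{equ:bound}
	\end{equation}
	where $\gamma\coloneqq3c+6\kappa$ and
	\begin{equation*}
		\begin{split}
			\zeta_k &\coloneqq3\kappa\Bigl((2c_K)^k\,q+d\sum_{j=1}^{k-1}(2c_K)^j\Bigr),\\
			q &\coloneqq\|m_0\|^2+\tr P_0,\qquad d\coloneqq2\kappa\,(1+\Xi)+c_P.
		\end{split}
	\end{equation*}
	Empty sums are zero and empty products are one.
\end{theorem}
\begin{proof}
	Let $x_k$ and $x_k^-$ be the chirp parts of $m_k$ and $m_k^-$, and define the energy
	$w_k\coloneqq\|x_k^-\|^2+HC_kH^\trans$.
	It is at most the second moment of the chirp part of $\Phi_k(u)$ under $\mathrm{N}(m_{k-1},P_{k-1})$. A damped rotation does not lengthen a vector, so $w_k\leq\|x_{k-1}\|^2+\tr P_{k-1}$. Since $H$ ignores $v$, the vector $x_k$ is the chirp part of $(I-K_kH)(x_k^-,0)+K_kY_k$. Hence $w_1\leq q$ and
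	\begin{equation}
		\E[w_{k+1}]\leq\E\bigl[\|x_k\|^2\bigr]+c_P\leq2c_K\E[w_k]+d.
		\label{equ:energy}
	\end{equation}
	By induction, $6c_K\kappa\,\E[w_k]\leq\zeta_k$.

	The frequency gain $a_k\coloneqq H_VK_k$ satisfies $a_k^2\leq\kappa$. As $\Omega_k$ is block diagonal, $a_k=H_VC_kH^\trans/S_k$, so the Cauchy--Schwarz inequality for $0\preceq C_k\preceq P_k^-$ also gives $\sqrt{\cPb}\,a_k^2\leq\kappa\,HC_kH^\trans$. These two bounds and~\eqref{equ:cK} yield
	\begin{equation}
		a_k^2\,\bigl(1+\Xi+\|x_k^-\|^2\bigr)\leq2\kappa+2c_K\kappa\,w_k.
		\label{equ:gain}
	\end{equation}

	The error at step $k$ is the sum of $g^{-1}(f_k)-H_Vm_k^-$, $-a_kY_k$, and $a_kHm_k^-$. The frequency part of $\Phi_k$ is linear, so Assumption~\ref{assump:prior} bounds the first term when $v$ is the frequency part of $m_{k-1}$. Since $a_k$ is independent of $Y_k$, we obtain
	\begin{equation}
		\begin{split}
			e_k &\leq3z(\Delta_k)\,e_{k-1}+3c+3\E\bigl[a_k^2\,(1+\Xi+\|x_k^-\|^2)\bigr]\\
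			&\leq3z(\Delta_k)\,e_{k-1}+\gamma+\zeta_k.
		\end{split}
		\label{equ:error}
	\end{equation}
	Iterating this inequality gives~\eqref{equ:bound}.
\end{proof}

The bound in~\cite[Theorem~5]{Zhao2023} is~\eqref{equ:bound} with the sum in $\zeta_k$ starting at $j=0$ for $k\geq2$. That only adds a non-negative term, so Theorem~\ref{thm:error} implies it.

The variance term in $w_k$ and the Cauchy--Schwarz step serve only to cover $\Xi>1$, where the noise estimate in~\cite{Zhao2023} is not justified. For $\Xi\leq1$ both can be deleted, because~\eqref{equ:gain} then follows from $a_k^2\leq\kappa$ alone.

The time-uniform bound in~\cite[Corollary~6]{Zhao2023} asks for $c_K<1/2$, which is incompatible with $c_K\geq1$. Keeping the damping factor removes this conflict. The original statement is the case $\rho=1$ below.

\begin{corollary}
	In the setting of Theorem~\ref{thm:error}, let $\e^{-2\lambda\Delta_j}\leq\rho$ and $z(\Delta_j)\leq c_z<1/3$ for $j\leq k$. If $\rho\,c_K<1/2$, then
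	\begin{equation*}
		e_k\leq(3c_z)^ke_0+\frac{\gamma+\overline{\zeta}}{1-3c_z},\quad
		\overline{\zeta}\coloneqq3\kappa\Bigl(q+\frac{d}{1-2\rho c_K}\Bigr).
	\end{equation*}
\end{corollary}
\begin{proof}
	For $j\leq k$ we now have $w_j\leq\rho\,(\|x_{j-1}\|^2+\tr P_{j-1})$, so the bound on $w_1$ and the right-hand side of~\eqref{equ:energy} gain a factor $\rho$. Summing the geometric series gives $6c_K\kappa\,\E[w_j]\leq2\rho c_K\overline{\zeta}\leq\overline{\zeta}$. Thus $\overline{\zeta}$ can replace $\zeta_j$ in~\eqref{equ:error} at each step $j\leq k$, and iteration gives the claim.
\end{proof}

\subsection{Scope of the bound}
\label{sec:scope}
The two results in this section are not used above. The first shows that the second condition in~\eqref{equ:cK} cannot be dropped, and that its linear dependence on $\Xi$ has the right order. We write $Z$ for a standard normal variable.

\begin{proposition}
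	\label{prop:example}
	There is a model satisfying Assumptions~\ref{assump:prior} and~\ref{assump:cov}, with $z$, $c$, $c_P$, and $\cPb$ independent of $\Xi$, in which~\eqref{equ:bound} requires $\liminf_{\Xi\to\infty}c_K/\Xi>0$. In particular, the bound fails for large $\Xi$ with $c_K=(1+\sqrt{\kappa})^2$.
\end{proposition}
\begin{proof}
	Take $T=1$, $d_v=1$, $M=-1$, $g=\exp$, $f\equiv1$, $m_0=(1,0,0)$, and $P_0=I_3$. Then $e_0=0$, and Assumption~\ref{assump:prior} holds with $z=1$ and $c=0$. The matrix $P_1^-\succeq P_1$ is deterministic and does not involve $\Xi$, which gives Assumption~\ref{assump:cov}. Its cross-covariance entry is
	\begin{equation*}
		\eta\coloneqq H_VP_1^-H^\trans=\e^{-(1+\lambda)\Delta_1}\E\bigl[Z\sin(2\pi\Delta_1\e^Z)\bigr].
	\end{equation*}
	By dominated convergence, $\eta/\Delta_1\to2\pi\E[Z\e^Z]>0$ as $\Delta_1\to0$. Fix $\Delta_1>0$ with $\eta\neq0$. Then $e_1\geq\eta^2\,\Xi/S_1^2$, which is asymptotic to $\eta^2/\Xi$ as $\Xi\to\infty$. The right-hand side of~\eqref{equ:bound} is $\gamma+\zeta_1=O(c_K/\Xi^2)$, even if the term $j=0$ is added to $\zeta_1$. Comparing the two proves the claim.
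\end{proof}

The example extends to any $T$ by taking all later measurements at time $t_1$. There is then no further transition, so $P_k^-=P_{k-1}\preceq P_1^-$ for $k\geq2$.

The second result shows how restrictive Assumption~\ref{assump:cov} is for the two bijections proposed in~\cite{Zhao2023}. A related effect, in which a cross-covariance vanishes in the long-time limit for other hierarchical models, is due to Zhao, Emzir, and S\"{a}rkk\"{a}~\cite{Zhao2021}.

\begin{proposition}
	\label{prop:vanish}
	Let $g(s)=\e^s$ or $g(s)=\log(1+\e^s)$, and let Assumption~\ref{assump:cov} hold. If $k<T$ and $\Delta_{k+1}>0$, then $a_k=0$ almost surely.
\end{proposition}
\begin{proof}
	Fix values of $Y_1,\ldots,Y_{k-1}$ for which $a_k\neq0$. This fixes $m_k^-$, $K_k$, and $P_k$. By the Cauchy--Schwarz inequality, $HK_k>0$ and
	\begin{equation*}
		\sigma^2\coloneqq H_VP_kH_V^\trans\geq(\Xi/S_k)\,H_VP_k^-H_V^\trans>0.
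	\end{equation*}
	Let $a_kY_k\to+\infty$. Then $\mu\coloneqq H_Vm_k\to+\infty$ and $\|x_k\|\to\infty$. Put $\theta\coloneqq2\pi\Delta_{k+1}$ and $\chi\coloneqq\E[\e^{\mathrm{i}\theta g(\mu+\sigma Z)}]$. Identify $\R^2$ with $\mathbb{C}$, and write $x=x_k+(x-x_k)$ in the chirp part of $\Phi_{k+1}$. The triangle inequality for standard deviations gives
	\begin{equation*}
		\e^{\lambda\Delta_{k+1}}\sqrt{\tr P_{k+1}^-}\geq\|x_k\|\sqrt{1-|\chi|^2}-\sqrt{\tr P_k}.
	\end{equation*}
	For the first choice of $g$, $\chi\to0$ by the Riemann--Lebesgue lemma applied to the density of $\e^{\sigma Z}$. For the second, $g(\mu+\sigma Z)-\mu\to\sigma Z$, so $|\chi|\to\e^{-\theta^2\sigma^2/2}<1$. In both cases $\|P_{k+1}^-\|^2>\cPb$ for all $Y_k$ in a half-line. This half-line has positive conditional probability, so Assumption~\ref{assump:cov} forces the event $a_k\neq0$ to have probability zero.
\end{proof}

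For these two bijections and an infinite run with strictly increasing times, we therefore have $e_k\leq z(\Delta_k)\,e_{k-1}+c$. In that case~\eqref{equ:bound} holds without the second condition in~\eqref{equ:cK}, but only because the measurements never correct the frequency estimate.

The proof of Theorem~\ref{thm:error} does not rely on this degeneracy, and it can be localised. Drop Assumption~\ref{assump:cov}, and choose constants that satisfy the second condition in~\eqref{equ:cK}. Let $A_k$ be the event that $\tr P_j\leq c_P$, $\|P_j^-\|^2\leq\cPb$, and $\|I-K_jH\|^2\leq c_K$ for $1\leq j\leq k$. These events decrease, and $A_k$ is independent of $Y_k$. Multiplying $w_k$ and the squared error at step $k$ by $\mathbf{1}_{A_k}$ thus preserves~\eqref{equ:energy}--\eqref{equ:error}. Hence the right-hand side of~\eqref{equ:bound} bounds $\E[|g^{-1}(f_k)-H_Vm_k|^2\,\mathbf{1}_{A_k}]$.

\section{Conclusions}
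\label{sec:conclusion}
The error bound of~\cite{Zhao2023} follows from three estimates built on the energy of the predicted chirp. The argument needs no control of the norm of the full state, and it covers every noise variance with an explicit $c_K$. The main limitation of the bound lies in its covariance assumption. Estimating the probability of the events $A_k$ would be a natural way to relax it.

\end{document}
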